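# Sparse projections beyond the simplex in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyrillidis, Becker, Cevher and Koch showed that a nearest $k$-sparse point of the simplex in $\mathbb R^p$, or of its hyperplane, can be found in quasilinear time. Their theorem relies on all coordinates entering the constraint in the same way. We allow $d$ types of coordinates, with their own bounds, coupled by $m$ arbitrary linear constraints. For $B$-bit data, we compute the exact sparse projection deterministically in $O(dp)+2^{O(d)}\mathrm{poly}(m,B)$ operations. When the number of types is unrestricted, a single equation makes the problem NP-hard. For any fixed number of equations, with or without sign constraints, we give a fully polynomial approximation scheme whose output satisfies every constraint exactly.

## 1. Introduction

Let $\Sigma_k$ be the set of vectors in $\mathbb R^p$ with at most $k$ nonzero entries, where $1\le k\le p$. This paper is about two projection problems.

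**Problem 1 (Few types).** We are given $w\in\mathbb R^p$, a partition of the coordinates into groups $G_1,\dots,G_d$, nonempty closed intervals $I_j^+,I_j^-\subseteq[0,\infty)$, and a polyhedron $Q\subseteq\mathbb R^{2d}$ described by $m$ inequalities. Let $\mathcal C_1$ consist of the $\beta\in\Sigma_k$ with
$$
\beta_i\in\{0\}\cup I_j^+\cup(-I_j^-)\ \ (i\in G_j),\qquad
\Big(\sum_{i\in G_j}[\beta_i]_+,\ \sum_{i\in G_j}[-\beta_i]_+\Big)_{j\le d}\in Q .
$$
Find a point of $\mathcal C_1$ nearest to $w$, or report that $\mathcal C_1$ is empty.

**Problem 2 (Few equations).** Do the same for
$$
\mathcal C_2=\{\beta\in\Sigma_k:\ A\beta=b,\ \beta_i\ge0\text{ for }i\in\mathcal N_+\},
$$
where $A$ is any $m\times p$ matrix and $\mathcal N_+$ is any set of coordinates.

*We solve Problem 1 exactly, in time linear in $p$ plus a term that is singly exponential in $d$ and independent of $p$ and $k$. For fixed $m$, we solve Problem 2 within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

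Problem 1 covers every system $A\beta\le b$ whose matrix has $d$ distinct columns. Such projections are the basic step of projected gradient descent for sparse models with sector budgets, exposure limits or prescribed moments.

Kyrillidis et al. [1] treat the simplex and the hyperplane $\sum_i\beta_i=\lambda$, both of which have $d=1$. The work closest to ours is that of Beck and Hallak [2], who extend these results to all permutation-invariant closed convex sets; see also [3]. They show that some optimal support consists of largest and smallest entries of $w$. Applied group by group to Problem 1, this leaves $k^{\Theta(d)}$ candidate supports when $k$ is large, each requiring a convex projection. We know of no better earlier bound. Theorem 1 removes this enumeration, and also avoids sorting.

Several other papers go beyond full symmetry. Zhang et al. [4] give each group its own sparsity level, which decouples the groups. For a shared sparsity level, de Vazelhes et al. [5, App. H.2] report knowing no efficient projection even with one $\ell_1$ bound per group. Hou et al. [6] obtain exact projections under affine constraints when a dual inclusion is solvable, which requires a zero duality gap. The approximation algorithm of Bienstock and Chen [7] covers a broader class of bounded problems, but its output may violate the linear constraints. Theorem 2 has no violation and bounds the relative error.

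Our proofs borrow several ideas:

- Lemma 2 aggregates the perspective and dual cuts known for $p$ indicator variables [8, 9] into cuts on $2d$ counts.
- Lemma 3 uses the parity argument behind Doignon's theorem [10] and the integer optimality certificates of [11].
- Lemma 6 combines that argument with the method of inscribed ellipsoids [12].
- The recursion is in the spirit of Clarkson [13] and of the intersecting-certificates argument for decision trees [14]. Moment-preserving compression appears in [15].
- Theorem 2 uses knapsack-style dynamic programming, as does [7], and a maximum-volume basis, as in [16].

What makes linear time possible is Lemma 7. It shows that the projection has a canonical certificate which sees all but $2^{O(d)}$ blocks of the data only through their first two moments.

**Notation:** We write $[x]_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb B$ for the unit ball. Volumes are scaled so that $\mathbb B$ has volume 1. The columns of $A$ are $a_i$, and $L$ is the bit length of the input.

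## 2. Preliminaries

**Cost model:** The finite input numbers are integers of at most $B$ bits; rational data can be scaled to this form. We count arithmetic operations and comparisons on numbers of length $\mathrm{poly}(L)$. We use three known algorithms, and charge the last two their full bit complexity.

- **(F1)** A list can be split at any given rank in linear time [17].
- **(F2)** A rational convex quadratic program can be solved exactly in polynomial time [18].
- **(F3)** A mixed-integer linear program of length $L'$ with $D$ integer variables can be solved deterministically in time $2^{O(D)}\mathrm{poly}(L')$ [19].

The recent result (F3) affects only the dependence on $d$. With Lenstra's algorithm [20] in its place, Theorem 1 holds with a larger function of $d$ in the additive term.

**Use in gradient descent:** Suppose $y=\Phi\beta^\star$, where $\beta^\star$ is feasible and $\Phi$ has restricted isometry constant $\delta_{3k}$. Given a feasible $\beta^i$, let $\beta^{i+1}$ be a $(1+\varepsilon)$-approximate projection of $\beta^i+\Phi^T(y-\Phi\beta^i)$, with $0\le\varepsilon\le1$. The projected point is $\beta^\star+e$ with $e=(I-\Phi^T\Phi)(\beta^i-\beta^\star)$. Comparing $\beta^{i+1}$ with $\beta^\star$ gives
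$$
\|\beta^{i+1}-\beta^\star\|^2\le2\langle e,\beta^{i+1}-\beta^\star\rangle+3\varepsilon\|e\|^2 ,
$$
and hence
$$
\|\beta^{i+1}-\beta^\star\|\le\big(2\delta_{3k}+\sqrt{3\varepsilon}\,\|I-\Phi^T\Phi\|\big)\|\beta^i-\beta^\star\|.
$$
Thus the contraction for $\delta_{3k}<1/2$ quoted in [1] holds for both of our projectors, once $\varepsilon$ is small enough.

## 3. The discrete problems

### 3.1 Problem 1

Split each group into two *classes* $c=(j,+)$ and $c=(j,-)$, so there are $D=2d$ classes. Write $[l_c,u_c]$ for the interval of class $c$.

We may assume that each $u_c$ is finite. Indeed, suppose some feasible point has $n_c$ nonzero entries in class $c$. The polyhedron $\{s\in Q: l_cn_c\le s_c\le u_cn_c\}$, with $\infty\cdot0=0$, has a vertex of norm at most $2^{\mathrm{poly}(d,B,\log p)}$. Spreading each $s_c$ evenly over those entries gives a feasible $\beta^0$ with the same bound. Every projection has norm at most $\|\beta^0\|+2\|w\|$. So $\infty$ can be replaced by an integer with $\mathrm{poly}(d,B,\log p)$ bits.

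The admissible *count vectors* form the set
$$
Z=\Big\{n\in\mathbb Z_{\ge0}^D:\ \sum_cn_c\le k,\ \ n_{j,+}+n_{j,-}\le|G_j|\ \ \forall j,\ \ \exists s\in Q\ \forall c:\ l_cn_c\le s_c\le u_cn_c\Big\}.
$$
This is the set of integer points of a convex set, and it does not depend on $w$.

For $c=(j,\pm)$, let $v_{c,1}\ge v_{c,2}\ge\cdots$ be the numbers $\pm w_i$, $i\in G_j$. Ties are broken so that the two orders on $G_j$ are reverses of each other. Only the first $N_c=\min(k,|G_j|)$ numbers will matter.

A *profile* is a family of nonincreasing rational step functions $v_c:[0,N_c]\to\mathbb R$. The *input profile* has value $v_{c,i}$ on the step $(i-1,i]$, and $v_c(0)=v_{c,1}$. For any profile and $n\in Z$, list the steps of $v_c$ that meet $(0,n_c]$ in a positive length $\omega_{c,i}$, and again denote their values by $v_{c,i}$. Define
$$
F(n)=\max\Big\{\sum_{c,i}\omega_{c,i}\big(v_{c,i}x_{c,i}-\tfrac12x_{c,i}^2\big):\ x_{c,i}\in[l_c,u_c],\ \Big(\sum_i\omega_{c,i}x_{c,i}\Big)_c\in Q\Big\}.\tag{1}
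$$
This program is feasible because $n\in Z$. The next lemma is the ordering principle of [2], applied to each group.

**Lemma 1.** *$\mathcal C_1$ is empty if and only if $Z$ is. Otherwise, let $n$ maximize $F$ for the input profile, and let $x$ solve (1). Placing $\pm x_{c,i}$ at the coordinate of $v_{c,i}$ for each $c=(j,\pm)$, and zero elsewhere, solves Problem 1.*

*Proof.* For any $n\in Z$ and any $x$ feasible in (1), these coordinates are distinct, since $n_{j,+}+n_{j,-}\le|G_j|$. The resulting $\beta$ lies in $\mathcal C_1$, and the objective of (1) equals $\frac12\|w\|^2-\frac12\|\beta-w\|^2$.

Conversely, take $\beta\in\mathcal C_1$ and permute it within each group so that it is ordered like $w$. It stays feasible, and by the rearrangement inequality it moves no farther from $w$. Its positive entries now come first in each group and its negative entries last, so it has the stated form. ∎

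Let $\mathrm{clip}_c$ be the projection onto $[l_c,u_c]$, and put
$$
\psi_c(y)=\max_{l_c\le x\le u_c}\big(yx-\tfrac12x^2\big).
$$
The maximum is attained only at $\mathrm{clip}_c(y)$. The function $\psi_c$ is convex, and it is nondecreasing because $l_c\ge0$. It is a polynomial of degree at most two on each of $(-\infty,l_c]$, $[l_c,u_c]$ and $[u_c,\infty)$. The dual objective of (1) is
$$
\Lambda(n,t)=\sup_{s\in Q}t\cdot s+\sum_c\int_0^{n_c}\psi_c(v_c(z)-t_c)\,dz,\qquad t\in\mathbb R^D .
$$

**Lemma 2.** *For every profile and $n\in Z$, we have $F(n)=\min_t\Lambda(n,t)$. Let $t(n)$ be the minimizer of least norm, and put $\gamma_c(n)=\psi_c(v_c(n_c)-t_c(n))$. Then $x_{c,i}=\mathrm{clip}_c(v_{c,i}-t_c(n))$ solves (1), and*
$$
F(y)\le F(n)+\gamma(n)\cdot(y-n)\qquad\text{for all }y\in Z.\tag{2}
$$
*The quantities $F(n)$, $t(n)$ and $\gamma(n)$ can be computed in polynomial time.*

*Proof.* Let $x$ solve (1), with class totals $s^\star\in Q$. Then
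$$
\Lambda(n,t)-F(n)=\sup_{s\in Q}t\cdot(s-s^\star)+\sum_{c,i}\omega_{c,i}\Big[\psi_c(v_{c,i}-t_c)-(v_{c,i}-t_c)x_{c,i}+\tfrac12x_{c,i}^2\Big].
$$
Every term is nonnegative. All of them vanish exactly when $t$ is in the normal cone of $Q$ at $s^\star$ and $x_{c,i}=\mathrm{clip}_c(v_{c,i}-t_c)$ for all $c,i$. These are the Karush–Kuhn–Tucker conditions, and they have a solution because the constraints are linear.

The normal cone is generated by the active rows of $Q$, and each clipping condition confines $t_c$ to a closed interval. So two applications of (F2) give $x$ and $t(n)$.

Finally, $F(y)\le\Lambda(y,t(n))$. The integrands are nonincreasing in $z$, so the signed integral from $n_c$ to $y_c$ is at most $\gamma_c(n)(y_c-n_c)$. This gives (2). ∎

To break ties, let $\pi=(1,k+1,\dots,(k+1)^{D-1})$. Write $y\succ n$ if $(F(y),\pi\cdot y)$ is lexicographically larger than $(F(n),\pi\cdot n)$. This is a strict total order on $Z$, and "best" refers to it. Put
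$$
g(n)=(k+1)^Dq\,\gamma(n)+\pi,
$$
where $q$ is the least positive integer that makes $q\gamma(n)$ integral. Since $|\pi\cdot(y-n)|<(k+1)^D$ on $Z$, inequality (2) implies
$$
y\succ n\ \Longrightarrow\ g(n)\cdot(y-n)\ge1.\tag{3}
$$

**Definition 1 (Certificate).** Set $Z_1=Z$. While $Z_j\neq\emptyset$, let $n^j$ be its best point, and set
$$
Z_{j+1}=\{y\in Z_j:\ g(n^j)\cdot(y-n^j)\ge1\}.
$$
The *certificate* of the profile is the sequence of pairs $(n^j,t(n^j))$.

**Lemma 3.** *The certificate has at most $2^D$ pairs.*

*Proof.* The process ends because $n^j\notin Z_{j+1}$, and $n^1\succ n^2\succ\cdots$. We have $g(n^j)\cdot(n^i-n^j)\ge1$ whenever $i\ne j$. For $i>j$ this holds by construction, and for $i<j$ by (3).

If two of the points were congruent modulo 2, their midpoint $y$ would lie in $Z$. Each integer $g(n^j)\cdot(y-n^j)$ would be positive, so $y$ would belong to the final set, which is empty. ∎

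### 3.2 Problem 2

Here we restrict each coordinate to a short list of values. The spacing of each list is chosen so that a few coordinates can absorb all rounding errors without changing sign. Fix $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, and let $\eta=\varepsilon/(8pm)$.

A *guess* consists of a set $J$ of linearly independent columns of $A$, a power of two $\rho$, and powers of two $\rho_j\le\rho$ for $j\in J$. For $a$ in the span of these columns, define $\alpha(a)\in\mathbb R^J$ by
$$
a=\sum_{j\in J}\alpha_j(a)\rho_ja_j .
$$
Coordinates whose columns are outside the span are fixed at zero. For the others, set
$$
\kappa_i=\min\Big\{\rho,\frac2{\|\alpha(a_i)\|_\infty}\Big\},\qquad
o_i=\begin{cases}w_i&\text{if }\kappa_i=\rho,\\0&\text{otherwise,}\end{cases}
$$
with $\kappa_i=\rho$ if $a_i=0$. A *grid vector* $x$ satisfies, in each of these coordinates,
$$
x_i\in\eta\kappa_i\mathbb Z,\qquad|x_i-o_i|\le2\kappa_i,\qquad x_i\ge0\text{ if }i\in\mathcal N_+,\qquad|x_i|\ge\rho_i/2\text{ if }i\in J.
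$$

**Lemma 4.** *Let $\beta^\star$ solve Problem 2, with $\mathrm{OPT}=\|\beta^\star-w\|>0$. There is a guess, with exponents bounded in absolute value by a fixed polynomial in $L$, such that:*

1. *$\rho<2\,\mathrm{OPT}$;*
2. *$\beta^\star$ vanishes on the coordinates fixed at zero;*
3. *rounding each other $\beta^\star_i$ toward zero to a multiple of $\eta\kappa_i$ gives a grid vector $\bar\beta$.*

*Proof.* Take $\rho\in[\mathrm{OPT},2\,\mathrm{OPT})$ and put $r_i=\min(|\beta_i^\star|,\rho)$. Among the bases of their span that can be formed from the vectors $r_ia_i$, choose one of maximum volume. Let $J$ index it, and take $\rho_j\in(r_j/2,r_j]$. Claims 1 and 2 follow. The exponents are polynomially bounded, because $\beta^\star$ is the unique solution of a rational convex quadratic program on its support.

By Cramer's rule and maximality, each $r_ia_i$ has coefficients in $[-1,1]$ in this basis. For coordinates not fixed at zero, this gives $r_i\|\alpha(a_i)\|_\infty\le2$, and so $r_i\le\kappa_i$.

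It follows that $|\beta_i^\star-o_i|\le\kappa_i$. If $\kappa_i=\rho$, this is because $\mathrm{OPT}\le\rho$. If $\kappa_i<\rho$, it is because then $r_i=|\beta_i^\star|$.

Rounding moves a coordinate by at most $\eta\kappa_i$ and respects the sign constraints. For $j\in J$ we have $\kappa_j\le2\rho_j$, so $|\bar\beta_j|\ge(1-2\eta)\rho_j\ge\rho_j/2$. ∎

## 4. Sparse projections onto $\mathcal C_1$ and $\mathcal C_2$

The exact algorithm works with coarse versions of the input profile. A *block* is a set of consecutive ranks $a+1,\dots,a+h$ in one class. We identify it with the interval $(a,a+h]$ and store its values as an unsorted list. Let $\underline v$, $\overline v$ and $\mu$ be their minimum, maximum and mean, and let $W=\sum_i(v_i-\mu)^2$.

**Definition 2 (Compression).** If $\underline v=\overline v$, *compressing* the block merges its steps into one. Otherwise it replaces them by three steps with values $\overline v,\mu,\underline v$ and respective lengths
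$$
\frac W{(\overline v-\mu)(\overline v-\underline v)},\qquad
h-\frac W{(\overline v-\mu)(\mu-\underline v)},\qquad
\frac W{(\mu-\underline v)(\overline v-\underline v)} .
$$

The middle length is nonnegative, since
$$
h(\overline v-\mu)(\mu-\underline v)-W=\sum_i(\overline v-v_i)(v_i-\underline v)\ge0 .
$$
The result is again a profile. The integrals of $1$, $v-\mu$ and $(v-\mu)^2$ over the block are still $h$, $0$ and $W$. So compression preserves the integral over the block of every quadratic polynomial in $v$.

**Definition 3 (Touching).** A pair $(n,t)$ *touches* a block of class $c$ if $\underline v<\overline v$ and at least one of the following holds:
$$
n_c\in(a,a+h],\qquad t_c+l_c\in[\underline v,\overline v],\qquad t_c+u_c\in[\underline v,\overline v].
$$
A certificate touches a block if one of its pairs does.

Disjoint nonconstant blocks of one class have value ranges with disjoint interiors, so a number lies in at most two of those ranges. By Lemma 3, a certificate therefore touches at most
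$$
R=5D\,2^D
$$
members of any family of disjoint blocks. Put $K=4R^4$.

We call Algorithm 1 the block refinement projector (BRP). Its recursive routine receives a profile made of compressed blocks and of uncompressed, or *live*, blocks.

> **Algorithm 1 (BRP)**
>
> 1. Select the $N_c$ largest values of each class as one live block, and call CERTIFY.
> 2. If the certificate is empty, report infeasibility. Otherwise take its first pair $(n,t)$, select the $n_c$ largest values of each class, set $x_{c,i}=\mathrm{clip}_c(v_{c,i}-t_c)$, and output the vector of Lemma 1.
>
> **CERTIFY**(a profile with $N$ entries in live blocks)
>
> 1. If $N\le K$, compute the certificate by Lemma 6 below and return it.
> 2. Halve live blocks at their medians until each has at most $N/K$ entries. Mark all the resulting blocks *closed*.
> 3. Call CERTIFY on the profile in which the closed blocks are compressed.
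> 4. If the result touches no closed block, return it. Otherwise mark the closed blocks it touches *open*, and go to step 3.

For Problem 2, define the *signature* of a grid vector $x$ as
$$
\Big(|\mathrm{supp}\,x|,\ \sum_i\big\lfloor\alpha(a_i)(x_i-o_i)/\eta\big\rfloor\Big).
$$
The floor is taken entrywise, and sums involving $\alpha(a_i)$ omit the coordinates fixed at zero. We call Algorithm 2 the rounding and repair projector (RRP).

> **Algorithm 2 (RRP)**
>
> 1. If $w\in\mathcal C_2$, output $w$.
> 2. For each guess within the bounds of Lemma 4 and each attainable signature, find a grid vector $x$ with that signature nearest to $w$.
> 3. If $b-Ax$ is in the span of the columns in $J$, form a candidate by adding $\rho_j\alpha_j(b-Ax)$ to $x_j$ for each $j\in J$.
> 4. Output the nearest candidate that lies in $\mathcal C_2$. If there is none, report infeasibility.

## 5. Main results

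### 5.1 Correctness and cost of BRP

**Theorem 1.** *Algorithm 1 is deterministic, solves Problem 1 exactly, and uses*
$$
O\big(p+d\min(p,dk)\big)+2^{O(d)}\,\mathrm{poly}(m,B)
$$
*operations.*

We first show how to compute the certificate of a short profile. We then show that certificates are local, which controls the recursion.

**Lemma 5.** *Let $E_1,E_2\subset\mathbb R^D$ be full-dimensional ellipsoids, with the center of $E_1$ outside $E_2$. Their convex hull contains an ellipsoid that is centered at the midpoint of their centers and has volume at least $1.03\min(\mathrm{vol}\,E_1,\mathrm{vol}\,E_2)$.*

*Proof.* Diagonalize the two ellipsoids simultaneously, rescale the axes, and translate. We may then assume
$$
E_1=-e+(I-H)\mathbb B,\qquad E_2=e+(I+H)\mathbb B,
$$
with $H$ diagonal and $\|H\|<1$. The smaller volume is at most $\det(I-H^2)^{1/2}$.

The maximum of two numbers is their mean plus half their absolute difference. So, by the triangle inequality, the support function of the hull at a unit vector $y$ satisfies
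$$
\max\big\{\|(I-H)y\|-e\cdot y,\ \|(I+H)y\|+e\cdot y\big\}\ge1+\big[\,|e\cdot y|-\|Hy\|\,\big]_+ .
$$
For $a,b\ge0$ we have $[a-b]_+^2\ge a^2/2-b^2$. The square of the right side is therefore at least $y^TMy$, where $M=I-H^2+\frac12ee^T$. Hence the hull contains both $\mathbb B$ and $M^{1/2}\mathbb B$.

If $\|H\|\ge1/4$, then $\det(I-H^2)\le15/16$, and we take $\mathbb B$. Otherwise $-e\notin E_2$ gives $\|e\|>3/8$. Then $\det M\ge(1+9/128)\det(I-H^2)$, and we take $M^{1/2}\mathbb B$. In both cases the volume ratio is at least $\sqrt{16/15}>1.03$. ∎

**Lemma 6.** *The certificate of a profile can be computed in time $2^{O(D)}\mathrm{poly}(L')$, where $L'$ is the bit length of the profile and the constraints.*

*Proof.* By Lemma 3, it suffices to find the best point of a given $Z_j$, or to detect that $Z_j$ is empty.

*The method.* Start with $P=[-\frac12,k+\frac12]^D$. Let $V(P)$ be the largest volume of an ellipsoid in $P$ whose center is in $Z_j$. While $Z_j\cap P\ne\emptyset$, find such an ellipsoid of volume at least $V(P)/1.01$. Compute $F(n)$ and $g(n)$ at its center $n$, and add the inequality
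$$
g(n)\cdot(y-n)\ge\tfrac12
$$
to $P$. By (3), the best point of $Z_j$ stays in $P$ until it is chosen as a center. At termination, it is therefore the best center seen.

*The number of rounds.* Let $P_i$ be the polytope in round $i$. Two of the centers in rounds $i,\dots,i+2^D$ are congruent modulo 2, so their midpoint is in $Z_j$. Both ellipsoids lie in $P_i$, and the later one misses the earlier center. Lemma 5 gives
$$
V(P_i)\ge\frac{1.03}{1.01}V(P_{i+2^D})\ge1.01\,V(P_{i+2^D}).
$$
An integer point of $P$ has slack at least $1/2$ in each inequality. It is therefore the center of a ball in $P$ of radius $r=1/(2G)$, where $G$ is the largest norm of a row of $P$. By Lemma 2, $\log G\le\mathrm{poly}(L')$ in every round. Since $r^D\le V(P)\le(k+1)^D$, there are at most $2^D\mathrm{poly}(L')$ rounds.

*Finding the ellipsoid.* Write it as $n+T\mathbb B$, with $T$ lower triangular and $T_{ii}>0$. We must maximize $\sum_i\log T_{ii}$ subject to $n\in Z_j$ and to $\|T^Ta\|\le a\cdot n-a_0$ for each inequality $a\cdot y\ge a_0$ of $P$. At an optimum, $T_{ii}\le k+1$ and $\det T\ge r^D$. So we may restrict each $T_{ii}$ to $[(r/(k+1))^D,\,k+1]$.

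Let $\delta=1/(1000D)$. On this interval, replace $\log$ by a minimum of polynomially many rational affine functions that is within $\delta$ of it. Rounded tangents at the points of a geometric progression will do. Replace each constraint of the form $\|\xi\|\le\sigma$ by
$$
\sum_iz_i\le\sigma,\qquad z_i\ge2\theta\xi_i-\theta^2\sigma\quad\text{for all }i\text{ and all }\theta\in\delta\mathbb Z\cap[-1,1].
$$
If $\|\xi\|\le\sigma$, these hold with $z_i=\xi_i^2/\sigma$, or with $z=0$ when $\sigma=0$. Conversely, $\theta\in\{0,\pm1\}$ gives $|\xi_i|\le\sigma$. For $\sigma>0$, choosing $\theta$ nearest to $\xi_i/\sigma$ then gives $\|\xi\|^2\le(1+D\delta^2)\sigma^2$. So the new constraints imply $\|\xi\|\le(1+\delta)\sigma$.

We now have a mixed-integer linear program with $D$ integer variables and length $2^{O(D)}\mathrm{poly}(L')$. It is feasible exactly when $Z_j\cap P\ne\emptyset$. Solve it by (F3), and divide $T$ by $1+\delta$. The resulting ellipsoid lies in $P$, and its log-volume is within $3D\delta<\log1.01$ of the optimum. ∎

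**Lemma 7 (Locality).** *Suppose $v'$ is obtained from a profile $v$ by compressing, or undoing the compression of, disjoint blocks that the certificate of $v$ does not touch. Then $v$ and $v'$ have the same certificate.*

*Proof.* Primes refer to $v'$. Fix a pair $(n,t)$ of the certificate of $v$, and consider a modified block of class $c$. We may assume that the block is nonconstant, since otherwise the function $v_c$ does not change on it.

The block does not contain $n_c$, so it lies entirely inside or entirely outside $(0,n_c]$, and $v_c'(n_c)=v_c(n_c)$. For all $\tau$ near $t$, neither $\tau_c+l_c$ nor $\tau_c+u_c$ lies in $[\underline v,\overline v]$. On that range, $\psi_c(\cdot-\tau_c)$ is then a single polynomial of degree at most two. So the block contributes equally to $\Lambda(n,\tau)$ and $\Lambda'(n,\tau)$.

The convex functions $\Lambda(n,\cdot)$ and $\Lambda'(n,\cdot)$ thus agree near $t$. It follows that $t$ minimizes both, and that their sets of minimizers agree near $t$. These sets are convex, so $t$ has least norm in both. Hence
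$$
F'(n)=F(n),\qquad t'(n)=t(n),\qquad g'(n)=g(n)
$$
at every point $n$ of the certificate. In particular, the two orders agree on these points.

We have $Z_1'=Z_1$. Suppose $Z_j'=Z_j$, and let $y\in Z_j$. Since $y$ is eventually removed, $g(n^i)\cdot(y-n^i)\le0$ for some $i\ge j$. Applying (3) to $v'$ gives $y\preceq'n^i\preceq'n^j$. So $n^j$ is also the best point of $Z_j'$, and $Z_{j+1}'=Z_{j+1}$. Induction finishes the proof. ∎

*Proof of Theorem 1.*

*Correctness.* We use induction on the number of live entries; the bound below shows that this number decreases in every recursive call. Step 3 of CERTIFY returns the certificate of the compressed profile. If it touches no closed block, then by Lemma 7 it is also the certificate of the profile received. At the top level, Lemmas 1 and 2 turn its first pair into a projection.

*Each call executes step 3 at most $R+1$ times.* Let $\Gamma$ be the certificate of the profile received. Let $\mathcal T$ be the set of blocks from step 2 that $\Gamma$ touches, so $|\mathcal T|\le R$. In a given round, let $\mathcal K$ be the set of closed blocks, and let $\bar\Gamma$ be the certificate returned in step 3.

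Suppose that $\bar\Gamma$ touches no block of $\mathcal K\cap\mathcal T$. Consider the hybrid profile in which, of the blocks from step 2, only those in $\mathcal K\setminus\mathcal T$ are compressed. We apply Lemma 7 twice.

- The hybrid differs from the profile received only on $\mathcal K\setminus\mathcal T$, so its certificate is $\Gamma$.
- It differs from the profile of step 3 only on $\mathcal K\cap\mathcal T$, so its certificate is $\bar\Gamma$.

Thus $\bar\Gamma=\Gamma$. This certificate touches neither $\mathcal K\setminus\mathcal T$ nor $\mathcal K\cap\mathcal T$, and the call returns. Every round except the last therefore opens a block of $\mathcal T$, which proves the claim.

*The size of the recursion.* A call opens at most $R^2$ blocks in total. So a call with $N$ live entries makes at most $2R$ recursive calls, each with at most
$$
R^2N/K=N/(2R)^2
$$
live entries. Let $N_0=\sum_cN_c\le2\min(p,dk)$. The calls at depth $h$ number at most $(2R)^h$, and together they have at most $N_0(2R)^{-h}$ live entries. A depth $h\ge1$ is reached only if $(2R)^{2h}\le N_0$. Hence there are $O(\sqrt{N_0})$ calls, with $O(N_0)$ live entries in all.

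*Work on the data.* By (F1), step 2 costs $O(N\log K)=O(dN)$. Computing the compressions costs $O(N)$. Over all calls, this is $O(dN_0)$. The initial and final selections cost $O(p)$.

*All other work.* A call receives at most $R^2$ live blocks. A block produced by halving has more than $N/(3K)$ entries, so step 2 leaves at most $R^2+3K$ blocks. Every profile in the recursion thus has $2^{O(d)}\log(2p)$ compressed steps. Each step is computed directly from input values, and so has $O(B+\log p)$ bits.

By Lemma 6, a base case costs $Y=2^{O(d)}\mathrm{poly}(m,B,\log p)$. A bound of the same form covers the copying and the touching tests in any other call. The total is $O(\sqrt p\,Y)\le p^{2/3}Y_0$, for some $Y_0=2^{O(d)}\mathrm{poly}(m,B)$. Finally, $p^{2/3}Y_0\le p+Y_0^3$. ∎

**Remark 1.** For the hyperplane problem of [1], $O(p)$ operations suffice even for real data, with no additive term. Assume $k<p$ and index $w$ in decreasing order. By the rearrangement argument of Lemma 1, some projection is supported in a set $S_j$ made of the first $j$ and the last $k-j$ indices. The best vector on $S_j$ has squared distance $\|w\|^2-f_j$ from $w$, where
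$$
f_j=\sum_{i\in S_j}w_i^2-\frac1k\Big(\sum_{i\in S_j}w_i-\lambda\Big)^2 .
$$
Expanding gives $f_{j+1}-f_j=(w_{j+1}-w_{p-k+j+1})\,\theta_j/k$, with
$$
\theta_j=(k-1)(w_{j+1}+w_{p-k+j+1})+2\lambda-2\sum_{i\in S_j\cap S_{j+1}}w_i .
$$
The last sum is nondecreasing in $j$, so $\theta_j$ is nonincreasing. The first $j$ with $\theta_j\le0$ is optimal, or $j=k$ if there is none. Find it by binary search, halving the lists of the $k$ largest and $k$ smallest entries by (F1) and keeping the sums of the discarded parts. The costs form a geometric series.

### 5.2 Correctness and cost of RRP

**Theorem 2.** *Algorithm 2 runs in time $(L/\varepsilon)^{O(m)}$. It either correctly reports that $\mathcal C_2$ is empty, or returns $\beta\in\mathcal C_2$ with*
$$
\|\beta-w\|\le(1+\varepsilon)\min_{\beta'\in\mathcal C_2}\|\beta'-w\| .
$$

*Proof.* There are $L^{O(m)}$ guesses. For each guess, a coordinate has at most $4/\eta+1$ allowed values, and $\|\alpha(a_i)(x_i-o_i)\|_\infty\le4$. Partial signatures thus take $(p/\eta)^{O(m)}$ values. The signature and the squared distance to $w$ are both sums over coordinates, so dynamic programming carries out step 2 in the stated time.

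The algorithm only outputs feasible points. It remains to exhibit a good candidate when $\mathcal C_2\ne\emptyset$ and $w\notin\mathcal C_2$. Take the guess and the grid vector $\bar\beta$ of Lemma 4. Let $x$ be the vector found for the signature of $\bar\beta$. Then $x\in\Sigma_k$ and $\|x-w\|\le\|\bar\beta-w\|$.

Equality of the signatures and the choice of $\kappa_i$ give, respectively,
$$
\Big\|\sum_i\alpha(a_i)(x_i-\bar\beta_i)\Big\|_\infty\le p\eta,\qquad
\Big\|\sum_i\alpha(a_i)(\bar\beta_i-\beta_i^\star)\Big\|_\infty\le2p\eta .
$$
Since $b=A\beta^\star$, it follows that $\|\alpha(b-Ax)\|_\infty\le3p\eta<1/2$.

The candidate $\beta$ of step 3 satisfies $A\beta=b$ by construction. For $j\in J$, the repair changes $x_j$ by less than $\rho_j/2\le|x_j|$. It therefore preserves the signs and the support, and $\beta\in\mathcal C_2$. Finally,
$$
\|\beta-w\|\le\mathrm{OPT}+\sqrt p\,\eta\rho+3p\sqrt m\,\eta\rho\le(1+8pm\eta)\,\mathrm{OPT}=(1+\varepsilon)\,\mathrm{OPT}.\qquad∎
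$$

### 5.3 Limits

The following reductions explain the form of the two theorems. They are standard in kind: compare [7] for (a) and (c), and [21] for (b).

**Proposition 1.**

*(a) Exact projection onto $\Sigma_k\cap\{a\cdot\beta=\lambda\}$ is NP-hard for $a>0$, with or without $\beta\ge0$. An algorithm for Problem 1 with time $2^{o(d)}\mathrm{poly}(L)$ would solve Subset Sum on $p$ numbers in time $2^{o(p)}\mathrm{poly}(L)$.*

*(b) Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm decides whether $\mathcal C_2$ is empty in time $f(m)\,\mathrm{poly}(L)$, for any computable $f$.*

*(c) If the bounds $0\le\beta_i\le1$ are added to Problem 2, feasibility is NP-hard for $m=2$.*

*Proof.* We ask whether some $k$ of the positive integers $a_1,\dots,a_p$ sum to $\lambda$. Trying all $k$ solves Subset Sum.

(a) Take $w=(1,\dots,1)$. A $k$-sparse vector has squared distance at least $p-k$ from $w$. Equality holds exactly for the $0/1$ vectors with $k$ ones. The instance has $d\le p$ types.

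(b) The question is W[1]-hard with parameter $k$ [22]. We may assume that the $a_i$ are distinct: replace $a_i$ by $(kp+1)a_i+i$, and try the targets $(kp+1)\lambda+r$ for $0\le r\le kp$. Impose the $k+1$ equations
$$
\sum_ia_i^r\beta_i=0\ \ (0\le r\le k-2),\qquad\sum_ia_i^{k-1}\beta_i=1,\qquad\sum_ia_i^k\beta_i=\lambda .
$$
On any set $S$ of $k$ coordinates, the first $k$ equations form an invertible Vandermonde system. Its solution satisfies
$$
0=\sum_{i\in S}\beta_i\prod_{j\in S}(a_i-a_j)=\sum_ia_i^k\beta_i-\sum_{j\in S}a_j .
$$
So the last equation holds exactly when $\sum_{j\in S}a_j=\lambda$.

(c) Use $a\cdot\beta=\lambda$ and $\sum_i\beta_i=k$. The second equation forces a $0/1$ vector with $k$ ones. ∎

## 6. Application: Portfolio optimization

**Problem:** Assets fall into $d$ sectors, and at most $k$ may be held. A total budget, sector limits, and bounds or equations on the gross exposure $\|\beta\|_1$ are all linear in the long and short totals of the sectors. Minimum and maximum position sizes for each sector are described by the intervals $I_j^\pm$. Theorem 1 projects exactly onto all of these constraints at once. A budget together with a target expected return, with or without short sales, is Problem 2 with $m=2$.

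**Uncoupled sectors:** If the sectors share only the sparsity level, as in the projection considered in [5], the exponential term can be dropped.

**Corollary 1.** *For any number of sectors and any $\lambda_j\ge0$, the projection onto $\{\beta\in\Sigma_k:\|\beta_{G_j}\|_1\le\lambda_j\text{ for all }j\}$ takes $O(p\log p)$ operations.*

*Proof.* By sign symmetry we may assume $w\ge0$ and $\beta\ge0$. Then $F(n)=\sum_jF_j(n_j)$. Each $F_j$ is nondecreasing, and it is concave by (2). An optimal $n$ is therefore obtained by taking the $k$ largest increments $F_j(r)-F_j(r-1)$, preferring smaller $r$ in ties.

After sorting, the soft threshold for the top $n_j$ entries of sector $j$ is
$$
\max\Big\{0,\ \max_{1\le r\le n_j}\frac{v_{j,1}+\dots+v_{j,r}-\lambda_j}r\Big\}.
$$
Running maxima, prefix sums of the values and their squares, and one binary search per value then give all the $F_j(n_j)$. ∎

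## 7. Conclusions

Exact sparse projection does not require all coordinates to be interchangeable. It takes linear time for any fixed number of types, under arbitrary linear coupling of their totals. Unless $\mathrm P=\mathrm{NP}$, the dependence on the number of types cannot be polynomial. With arbitrary coefficients and a fixed number of equations, the projection can still be approximated to any relative accuracy while every constraint holds exactly.

These are worst-case results, and we have not run experiments. The constants in Algorithm 1 are large, so for the simplex and its hyperplane the rules of [1] and Remark 1 remain the natural choice.
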